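# GREEDY INVERSE SCALE SPACE FLOWS FOR ANISOTROPIC TOTAL VARIATION: EXACT RECOVERY WHENEVER THE CONVEX PROBLEM IS STABLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moeller and Zhang asked whether their greedy inverse scale space method can be adapted to regularizers other than the ℓ¹ norm. We give such an adaptation for the anisotropic total variation on any connected graph. Suppose an image has at most $s$ jump edges and total variation minimization recovers it stably, with constants $R$ and $\gamma$ for a normalized sensing matrix. Given $s$, $R$ and $\gamma$, our method recovers the image exactly with $O(R^2\gamma^{-2}\log^2(2s))$ minimum cuts and unconstrained least squares problems. At the usual scaling of the constants this is $O(s\log^2(2s))$, independently of the number of pixels and the contrasts of the image. No restricted isometry property is assumed. For noisy data we obtain the error bound of the convex method up to a constant factor. For Gaussian measurements on cubic grids of dimension at least two, with at least $\log^2 n$ measurements for $n$ pixels, the method succeeds with high probability at any fixed relative distance above the phase transition of total variation minimization, in $O(s^2\log^2(2s))$ steps.

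## 1. Introduction

Many imaging problems ask for a piecewise constant function that matches a few linear measurements. Let $G=(V,E)$ be a connected graph with $n\ge2$ vertices, and let $D$ be its oriented edge difference operator. Given $A\in\mathbb R^{m\times n}$ and $f=Ax$, we want to find an image $x$ whose jump set $S=\operatorname{supp}(Dx)$ has at most $s$ edges.

The convex approach minimizes the anisotropic total variation (TV),

$$\min_u J(u):=\|Du\|_1\qquad\text{such that } Au=f. \tag{1.1}$$

The greedy approach builds a low dimensional space of images one direction at a time and fits the data by least squares. It can finish after finitely many steps, but its known guarantees ask more of $A$ than (1.1) does.

For the ℓ¹ norm, Moeller and Zhang [18] connected these approaches through their greedy inverse scale space (GISS) method. GISS solves only unconstrained least squares problems and selects indices with a dual variable that approximates a subgradient. Their paper closes by asking whether this idea works for other regularizers, and it names large imaging problems as a goal.

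We answer this question for TV. Our assumption is the inequality that expresses stability of (1.1) at the image $x$. Under it, and with bounds on its constants as input, a modified greedy flow returns $x$ exactly (Theorem 3.2). Each step is a minimum cut, an unconstrained least squares problem, or a product with $A$ or $A^T$. The number of steps depends only on $s$ and the stability constants. Unlike GISS, the method sometimes deletes a variable, and these steps are counted too. We know of no earlier greedy method for TV with such a guarantee.

Section 2 reviews earlier work and defines stability. Section 3 presents the method, its analysis, and an a-posteriori estimate. Section 4 treats Gaussian measurements, and Section 5 concludes.

## 2. State of the Art

### 2.1. Greedy Methods for Piecewise Constant Images

**2.1.1. Pursuits under restricted isometry or incoherence.** Orthogonal matching pursuit recovers $s$-sparse vectors in $O(s)$ steps under the restricted isometry property (RIP) [23]. It applies to piecewise constant images if $A$ has the RIP in the Haar basis. The analysis pursuits of [8] require an RIP and near-optimal projections onto the signal model. Other guarantees use a transform domain RIP [7] or incoherence [6]. Xu and Fan [22] use graph cuts and prove geometric convergence under an RIP adapted to cuts. These hypotheses concern whole classes of images, and they do not follow from the success of (1.1) at one image.

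**2.1.2. Methods based on minimum cuts.** The conditional gradient method for TV solves a network flow problem at each iteration and has a sublinear rate [11]. The closest algorithm to ours is cut pursuit [14]. It splits regions by minimum cuts and solves a reduced TV problem after each split. It terminates, but we know of no bound on its number of cuts in terms of $s$ and the stability of $x$.

### 2.2. The Convex Relaxation: Total Variation Minimization

Write $\|\cdot\|$ for the Euclidean norm and put $\|v\|_G^2=\sum_{a\in V}\deg(a)v_a^2$. Then $\|Dv\|^2\le2\|v\|_G^2$. For $C\subset V$, let $\partial C$ be its edge boundary and let $p(C)=\sum_{a\in C}p_a$.

**Definition 2.1.** Let $s\ge1$, $R\ge\sqrt s$ and $0<\gamma\le1$. An image $x$ is *$(s,R,\gamma)$-stable* if $|S|\le s$ and

$$\gamma\sqrt s\,\|u-x\|_G\le J(u)-J(x)+R\|A(u-x)\|\qquad\text{for all }u. \tag{2.1}$$

By compactness and piecewise linearity of $J$, every unique solution of (1.1) is stable for some constants. If $\|f-Ax\|\le\delta$, then (2.1) bounds the error of TV minimization subject to $\|Au-f\|\le\delta$ by $2R\delta/(\gamma\sqrt s)$. The usual scaling in compressed sensing is $\gamma\asymp1$ and $R\asymp\sqrt s$, sometimes up to logarithms [19]. Inequalities of this type are also called sharpness conditions. They give linear convergence of restarted first order methods [4, 5], with iteration counts that grow with the requested accuracy.

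In place of normalized columns we assume

$$\min_{\alpha\in\mathbb R}\|A(1_C-\alpha1_V)\|\le|\partial C|\qquad\text{for all }C\subset V. \tag{2.2}$$

This can always be arranged by dividing $A$ and $f$ by a constant, which multiplies $R$ by that constant. We also assume $A1_V\ne0$, as (2.1) implies.

Bregman iteration [20] solves (1.1) through

$$w_k\in\arg\min_w\tfrac12\|q_{k-1}+t_kf-Aw\|^2+J(w),\qquad q_k=q_{k-1}+t_kf-Aw_k,$$

with iterates $w_k/t_k$. Its continuous limit is the inverse scale space flow, which can be followed exactly for polyhedral regularizers [3, 17].

## 3. Approximating the Inverse Scale Space Flow

### 3.1. Differences between ℓ¹ and Total Variation

By the coarea formula, (1.1) is an ℓ¹ problem whose atoms are the functions $1_C/|\partial C|$. These atoms are highly coherent. A set that differs from a true region by one pixel is almost as good as the region itself, so a tolerance proportional to the perimeter may not distinguish them.

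We therefore keep a growing set $W$ of *open* edges, each with its own dual variable. A cut pays its full price only on edges outside $W$. The connected components of $(V,E\setminus W)$ are called *regions*. Regions split but never merge, and this lets us sum the errors caused by the tolerance over all contrast scales.

Several components come from earlier work. Multiplying the time by a fixed factor and letting the dual variable overshoot are ideas from GISS$^\rho$ [18]. Relaxed optimality conditions also appear in [16]. The variables on $W$ are those of the split Bregman method [9], and the deletion rule is that of Lawson and Hanson [15]. The analysis uses the standard energy estimate for proximal iterations [21], rounding to a shifted grid, and the "smaller half" argument of [12].

### 3.2. The greedy method for total variation

A *representation* consists of a vector $\xi\in\mathbb R^W$ and an image

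$$w=w^0+\sum_{C\in\mathcal C}c_C1_C,\qquad c_C>0,$$

where $w^0$ is constant on each region. Vectors indexed by subsets of $E$ are extended by zero. For a time step $t$, define

$$\operatorname{cost}=\|\xi\|_1+\sum_{C\in\mathcal C}c_C|\partial C\setminus W|,\qquad r=\big(tf-Aw,\ (Dw)_W-\xi\big).$$

The triangle inequality gives

$$\operatorname{cost}\ge\|\xi\|_1+\|(Dw)_{W^c}\|_1. \tag{3.1}$$

Given the previous dual variable $Y_{\rm old}$, put

$$Y=(q,z)=Y_{\rm old}+r,\qquad p=A^Tq-D^Tz,\qquad\Phi=\tfrac12\|Y\|^2+\operatorname{cost}.$$

The values of $w^0$ are the *free variables*. The numbers $c_C$ and the nonzero $|\xi_j|$ are the *positive variables*. With the signs of $\xi$ fixed, $r$ is affine and the cost is linear in these variables.

---

**Algorithm 1** Fit

**repeat**

1. If a nonzero direction in the variables leaves $r$ unchanged, orient it so that the cost does not increase and some positive variable decreases. Follow it until a positive variable vanishes.
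2. Otherwise compute the unconstrained minimizer of the quadratic $\Phi$. If all positive variables are positive there, move to it and **return**. If not, move towards it until one vanishes.
3. Delete the positive variables that vanished.

---

The orientation in step 1 exists because such a direction cannot involve free variables alone. Otherwise it would be a nonzero constant image in the kernel of $A$.

Fit never increases $\Phi$, and every pass but the last deletes a variable. On return,

$$p(P)=0\ \text{ for regions }P,\qquad p(C)=|\partial C\setminus W|\ \text{ for }C\in\mathcal C,\qquad z_j=\operatorname{sign}\xi_j\ \text{ if }\xi_j\ne0. \tag{3.2}$$

Let $\operatorname{osc}(w)$ be the largest difference between two values of $w$ in the same region.

---

**Algorithm 2** GISS for total variation

**Parameters:** $A$, $f$, $\eta>0$, $\theta>0$, $T\in(0,\infty]$.

**Initialization:** Set $W=\mathcal C=\emptyset$ and give each edge a counter equal to zero. Let $u$ be the constant image minimizing $\|f-Au\|$. If $Au=f$, return $u$. Otherwise set $t=\min(T,\eta/\|f-Au\|)$, $w=tu$ and $Y_{\rm old}=r$.

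**while** $2t\le T$ **do**

1. *Open edges.* For $j\notin W$, add $\omega_j=\min(1,|(Dw)_j|/\theta)$ to its counter. Choose $\alpha\in[0,\theta)$ minimizing the number of edges outside $W$ across which $\lfloor(w+\alpha)/\theta\rfloor$ jumps. Add these edges to $W$, together with all edges whose counter has reached 1. Set $\xi_j=(Dw)_j$ on the new edges.
2. *Double.* Multiply $t$ and all variables by 2, and call Fit.
3. *Insert.* As long as one of the following applies, perform it and call Fit.
   - (a) If $|z_j|>1+\eta$ for some $j\in W$, set $\xi_j=\eta\operatorname{sign}z_j$.
   - (b) If $p(C)>|\partial C\setminus W|+\eta|\partial C|$ for some $C$, add $C$ to $\mathcal C$ with $c_C=\eta/(2|\partial C|)$. Subtract $c_C\alpha$ from $w^0$, where $\alpha$ attains the minimum in (2.2).
4. *Extend.* If steps 1–3 opened, inserted and deleted nothing, put
$$\lambda=\sup\{\lambda'\ge1:\ \lambda'\|r\|\le\eta,\ \ \lambda'\operatorname{osc}(w)\le2\theta,\ \ \lambda't\le T\},$$
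with $\sup\emptyset=1$. If $\lambda=\infty$, return $w/t$. Otherwise multiply $t$ and all variables by $\lambda$.
5. *Update.* Set $Y_{\rm old}\leftarrow Y_{\rm old}+r$.

**end while**

**return** $w/t$

---

The test in 3(b) is one minimum cut problem, with capacity $\eta$ on $W$, capacity $1+\eta$ elsewhere, and linear term $-p$. Step 4 is the GISS step, in which the dual variable moves along a least squares residual.

We call the initialization stage 1, and each further pass a new stage. A stage is *quiet* if the condition in step 4 holds. The index $k$ denotes values at the end of stage $k$. Thus $Y_0=0$, $Y_k=Y_{k-1}+r_k$ and $t_k\ge2t_{k-1}$.

**Lemma 3.1.** *Every insertion lowers $\Phi$ by at least $\eta^2/4$, so every stage is finite. At the end of each stage, (3.2) holds and*

$$\|z\|_\infty\le1+3\eta,\qquad p(C)\le|\partial C\setminus W|+3\eta|\partial C|\quad\text{for all }C\subset V. \tag{3.3}$$

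*Proof.* In 3(a), equation (3.2) shows that $\xi_j=0$ before the insertion. The change of $\Phi$ is therefore $-\eta|z_j|+\eta^2/2+\eta\le-\eta^2/2$. In 3(b), we use $p(V)=0$ and (2.2) to bound the change by

$$-c_C\eta|\partial C|+\tfrac12c_C^2\big(|\partial C|^2+|\partial C|\big)\le-\eta^2/4.$$

Since $\Phi\ge0$, step 3 ends. At that point (3.2) holds, and (3.3) holds with $\eta$ in place of $3\eta$.

In a quiet stage, $Y_{\rm old}$ and $Y_{\rm old}+r$ satisfy the same affine equations (3.2). Hence so does $Y_{\rm old}+\lambda r$. The extension changes $Y$ by at most $\eta$ in norm and preserves $p(V)=0$. By (2.2), it changes $p(C)$ by at most $\sqrt2\eta|\partial C|$, which proves (3.3). The same argument covers stage 1. □

### 3.3. Analysis of the Method

A *step* means one pass of Fit, one minimum cut, or one product with $A$ or $A^T$. We have not optimized the numerical constants.

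**Theorem 3.2.** *Let $A$ satisfy (2.2), let $x$ be $(s,R,\gamma)$-stable, and let $\|f-Ax\|\le\delta$. Put $\ell=\log_2(12s)$ and run Algorithm 2 in exact arithmetic with*

$$\eta=10^{-5}\frac\gamma\ell,\qquad\theta=\frac{100R^2}{\gamma s},\qquad T=\frac R\delta,$$

*where $T=\infty$ if $\delta=0$. The algorithm opens at most $5s$ edges and stops after at most $C_0R^2\ell^2/\gamma^2$ steps, where $C_0$ is universal. Its output satisfies*

$$\|u-x\|_G\le\frac{240R}{\gamma\sqrt s}\,\delta.$$

*In particular, $u=x$ if $\delta=0$.*

The proof needs three lemmas. The first extracts a dual certificate from stability.

**Lemma 3.3.** *There are $q^*$ and $z^*$ such that*

$$A^Tq^*=D^Tz^*,\qquad\|q^*\|\le R,\qquad z^*_S=\operatorname{sign}(Dx)_S,\qquad\|z^*_{S^c}\|_\infty\le1-\gamma/3.$$

*Proof.* Define

$$\psi(v)=\langle\operatorname{sign}(Dx),Dv\rangle+\|(Dv)_{S^c}\|_1+R\|Av\|.$$

Applying (2.1) to $x+\varepsilon v$ for small $\varepsilon>0$ gives $\psi(v)\ge\gamma\sqrt s\|v\|_G$. Therefore

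$$\|(Dv)_{S^c}\|_1\le\psi(v)+\sqrt{2s}\,\|v\|_G\le(3/\gamma)\psi(v).$$

The convex function $\psi(v)-(\gamma/3)\|(Dv)_{S^c}\|_1$ is thus minimal at zero. Its optimality condition is the assertion. □

Fix a number $K$ of completed stages and put

$$\nu=f-Ax,\qquad Y^*=(q^*,z^*_{W_K}),\qquad\varphi_k=\tfrac12\|Y_k-Y^*\|^2.$$

For any representation occurring in these stages, define its *excess*

$$h=\operatorname{cost}-\langle z^*,\xi+(Dw)_{W^c}\rangle.$$

Equation (3.1) and Lemma 3.3 give

$$h\ge\frac\gamma3\|(Dw)_{(S\cup W)^c}\|_1,\qquad\langle Y^*,r\rangle=J(tx)+t\langle q^*,\nu\rangle-\operatorname{cost}+h. \tag{3.4}$$

Let $\pi_k$ be the minimum of $J(x-v)$ over images $v$ that are constant on the regions of stage $k$. Define

$$b_k=3\eta t_k\Big(\pi_k+\sum_{j\in W_k:\ \xi_{k,j}=0}|(Dx)_j|\Big)+t_k\delta\|Y_k-Y^*\|.$$

**Lemma 3.4.** *For $k\le K$,*

$$\langle Y_k-Y^*,r_k\rangle+h_k\le b_k. \tag{3.5}$$

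*Equivalently, $\varphi_k+\frac12\|r_k\|^2+h_k\le\varphi_{k-1}+b_k$.*

*Proof.* We omit the index $k$. By (3.2), $\operatorname{cost}=\langle p,w\rangle+\langle z,\xi\rangle$. Hence

$$\langle Y,r\rangle+\operatorname{cost}=t\langle q,f\rangle=t\big(\langle p,x\rangle+\langle z,Dx\rangle+\langle q,\nu\rangle\big).$$

Let $v$ attain $\pi$. Then $\langle p,v\rangle=0$ and $(Dv)_{W^c}=0$. Integrating (3.3) over the superlevel sets of $x-v$, and using $p(V)=0$, we obtain

$$\langle p,x\rangle=\langle p,x-v\rangle\le\|(Dx)_{W^c}\|_1+3\eta\pi.$$

Since $|z_j|=1$ whenever $\xi_j\ne0$, we also have

$$\langle z,Dx\rangle\le\|(Dx)_W\|_1+3\eta\sum_{j\in W:\ \xi_j=0}|(Dx)_j|.$$

Subtracting the identity in (3.4) proves (3.5). The second form follows from $Y_k=Y_{k-1}+r_k$. □

The main difficulty is to sum the terms $t_k\pi_k$, because an image can have contrasts on many widely separated scales. The next lemma does this with one logarithmic loss.

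**Lemma 3.5.** *Suppose $|W_K|\le5s$. For each $k\le K$, suppose that $t_kx=g_k-\tilde e_k$, where $g_k$ varies by at most $2\theta$ on every region of stage $k$. Then*

$$\sum_{k\le K}t_k\pi_k\le96\,\theta s\ell+4\sqrt{12s\ell}\,\Big(\sum_{k\le K}\|\tilde e_k\|_G^2\Big)^{1/2}.$$

*Proof.* We may assume $S\ne\emptyset$, since otherwise every $\pi_k$ is zero. Let $\mu(a)$ count the edges of $S\cup W_K$ at the vertex $a$. Then $\mu(V)\le12s$, every region has positive mass, and $\|\cdot\|_{L^2(\mu)}\le\|\cdot\|_G$.

Let $\Pi_k$ average with respect to $\mu$ over the regions of stage $k$, and let $\Pi_{K+1}$ be the identity. Put $X_k=(\Pi_{k+1}-\Pi_k)x$. The function $x-\Pi_kx$ jumps only on $S\cup W_K$, so

$$\pi_k\le\|x-\Pi_kx\|_{L^1(\mu)}\le\sum_{i=k}^K\|X_i\|_{L^1(\mu)}.$$

The geometric growth of $t_k$ now gives

$$\sum_kt_k\pi_k\le2\sum_kt_k\|X_k\|_{L^1(\mu)}.$$

Each region of stage $k$ is a union of parts from the next partition, where partition $K+1$ consists of single vertices. In each region, call one part of maximal mass *heavy*. Let $L_k$ be the union of all other parts.

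Whenever a vertex belongs to $L_k$, the mass of its part is at most half that of its region. A vertex of positive mass therefore belongs to at most $\ell$ of the sets $L_k$. Consequently,

$$\sum_k\mu(L_k)\le12s\ell.$$

On each region, $X_k$ has mean zero and is constant on the heavy part. Thus $\|X_k\|_{L^1(\mu)}\le2\int_{L_k}|X_k|\,d\mu$. Moreover, $|(\Pi_{k+1}-\Pi_k)g_k|\le2\theta$, and $\Pi_{k+1}-\Pi_k$ is an orthogonal projection in $L^2(\mu)$. It follows that

$$t_k\|X_k\|_{L^1(\mu)}\le4\theta\mu(L_k)+2\sqrt{\mu(L_k)}\,\|\tilde e_k\|_G.$$

Summation and the Cauchy–Schwarz inequality complete the proof. □

*Proof of Theorem 3.2.* If the initialization returns a constant $u$ with $Au=f$, the error bound follows directly from (2.1). We exclude this case. If step 4 encounters $\lambda=\infty$, we complete that stage, for the analysis, with an arbitrary finite $\lambda\ge1$.

Put $e_k=w_k-t_kx$. With all sums taken over $k\le K$, let

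$$Q^2=\sum\|r_k\|^2,\qquad H=\sum h_k,\qquad F^2=\sum\|e_k\|_G^2,\qquad\Lambda=3R^2+\sum b_k.$$

*Part 1: if $|W_K|\le5s$, then $\Lambda\le15R^2$.* We have $\|Y^*\|^2\le R^2+5s\le6R^2$, so $\varphi_0\le3R^2$. Summing Lemma 3.4 gives

$$\max_{k\le K}\varphi_k\le\Lambda,\qquad Q^2\le2\Lambda,\qquad H\le\Lambda. \tag{3.6}$$

By (3.1), $J(w_k)\le\operatorname{cost}_k+\sqrt{5s}\|r_k\|$. By (3.4),

$$\operatorname{cost}_k-J(t_kx)\le h_k+\sqrt6R\|r_k\|+Rt_k\delta.$$

Also, $\|Ae_k\|\le\|r_k\|+t_k\delta$. Applying (2.1) to $w_k/t_k$ therefore yields

$$\gamma\sqrt s\,\|e_k\|_G\le h_k+6R\|r_k\|+2Rt_k\delta.$$

Since $\sum t_k\delta\le2R$ and $R^2\le\Lambda/3$, we obtain

$$\gamma\sqrt s\,F\le H+6RQ+4R^2\le8\Lambda. \tag{3.7}$$

We now estimate the three contributions to $\sum b_k$.

For the first, we apply Lemma 3.5. In stage 1 and in stages with $\lambda>1$, take $g_k=w_k$ and $\tilde e_k=e_k$. In every other stage $t_k=2t_{k-1}$, and step 1 ensures that $w_{k-1}$ varies by less than $\theta$ on the new regions. There we take $g_k=2w_{k-1}$ and $\tilde e_k=2e_{k-1}$. Thus $\sum\|\tilde e_k\|_G^2\le5F^2$, and

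$$\sum t_k\pi_k\le96\,\theta s\ell+31\sqrt{s\ell}\,F.$$

For the second, fix $j\in S$. Over the stages with $j\in W_k$ and $\xi_{k,j}=0$, the sum of $t_k|(Dx)_j|$ is at most twice its largest term. Each term is the modulus of coordinate $j$ of $t_k(Dx)_{W_k}-\xi_k$, and this vector has norm at most $\|r_k\|+\sqrt2\|e_k\|_G$. Cauchy–Schwarz over $S$ gives

$$\sum_kt_k\sum_{j\in W_k:\ \xi_{k,j}=0}|(Dx)_j|\le2\sqrt s\,(Q+\sqrt2F).$$

The noise contribution is at most $2R\sqrt{2\Lambda}\le4R^2+\Lambda/2$.

Combining these estimates with (3.6), (3.7) and the choice of parameters, we find

$$\Lambda\le7R^2+\frac\Lambda2+288\,\eta\theta s\ell+3\eta\Big(\frac{272\,\ell}\gamma+2\Big)\Lambda\le7.3R^2+0.51\Lambda.$$

Hence $\Lambda\le15R^2$.

*Part 2: at most $5s$ edges are opened.* We use induction on $K$, starting from $W_1=\emptyset$.

For a uniformly distributed shift $\alpha$, an edge $j\notin W$ is a jump of $\lfloor(w+\alpha)/\theta\rfloor$ with probability $\omega_j$. The best shift therefore opens at most $\sum_j\omega_j$ edges. An edge opened by its counter has counter at least 1. Thus $|W_{K+1}|$ is at most twice the sum of all counters.

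Every counter stays below 2. By (3.4) and Part 1, the counters outside $S$ sum to at most $3H/(\gamma\theta)\le0.45s$. Consequently,

$$|W_{K+1}|\le2(2s+0.45s)<5s.$$

The bounds of Part 1 therefore hold for every $K$.

*Part 3: the number of insertions.* Let $N_k$ count the insertions in stage $k\ge2$, and suppose $N_k>0$. By (3.4), after the doubling in that stage,

$$\Phi=\tfrac12\|Y-Y^*\|^2+h+\text{constant}.$$

Opening edges changes neither $r$ nor $\xi+(Dw)_{W^c}$, and by the triangle inequality it does not increase the cost. Immediately after doubling, we thus have $Y=Y_{k-1}+2r_{k-1}$ and $h\le2h_{k-1}$. By (3.5), the nonconstant part of $\Phi$ is then at most

$$\varphi_{k-1}+2b_{k-1}+2\|r_{k-1}\|^2.$$

At the end of the stage it is at least $\varphi_k$. Lemma 3.1 gives

$$\frac{\eta^2}4N_k\le(\varphi_{k-1}-\varphi_k+b_k)+2b_{k-1}+2\|r_{k-1}\|^2.$$

The right side is nonnegative by Lemma 3.4, so the inequality also holds when $N_k=0$. The total number $N$ of insertions therefore satisfies

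$$N\le\frac4{\eta^2}(3\Lambda+2Q^2)\le\frac{420R^2}{\eta^2}.$$

*Part 4: the remaining steps.* Positive variables arise only through insertions and opened edges. There are thus at most $N+5s$ deletions, and at most $2N+10s$ stages after the first are not quiet.

A quiet stage other than the last ends with $\|r_k\|\ge\eta$ or with $\operatorname{osc}(w_k)\ge2\theta$. The first case occurs at most $Q^2/\eta^2$ times. The second forces the next stage to open an edge, so it occurs at most $5s$ times. Hence $K=O(R^2/\eta^2)$, and the algorithm stops.

There are at most $K+N$ minimum cuts and products with $A^T$, and at most $K+2N+5s$ passes of Fit. One product with $A$ is needed for each inserted set and for each of the $O(s)$ regions that ever occur. This proves the bound on the number of steps.

*Part 5: the error.* By (3.7), $\|e_K\|_G\le120R^2/(\gamma\sqrt s)$. If $\delta>0$, the last stage has $t_K>T/2$, and division by $t_K$ gives the claim.

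If $\delta=0$, the algorithm stops with $\lambda=\infty$. The same bound then holds for $\lambda(w-tx)$ with every finite $\lambda\ge1$. Hence $w/t=x$. □

For $R\asymp\sqrt s$ and $\gamma\asymp1$, the theorem gives $O(s\log^2(2s))$ steps. An image with $s$ jump edges can have order $s$ independent gray values. In that case the method spends $O(\log^2(2s))$ steps per unknown value.

As for GISS [18], the dual variable also gives information about the output without any knowledge of $x$.

**Proposition 3.6.** *Let $A$ satisfy (2.2) and $A1_V\ne0$, and let $\eta<1/2$. Suppose Algorithm 2 returns $u$ in step 4. Then $Au=f$, and its dual variable satisfies*

$$\langle A^Tq,v\rangle\le J(u+v)-J(u)+2\eta J(v)\qquad\text{for all }v. \tag{3.8}$$

*In particular, $J(u)$ is at most $(1+2\eta)/(1-2\eta)$ times the optimal value of (1.1).*

*Proof.* Since $\lambda=\infty$, we have $r=0$ and $\operatorname{osc}(w)=0$. Thus $Au=f$ and $Du=\xi/t$. The tests in step 3 and the coarea formula give

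$$\langle p,v\rangle\le\|(Dv)_{W^c}\|_1+\eta J(v).$$

Each $z_j$ with $j\in W$ is within $\eta$ of a subgradient of $|\cdot|$ at $(Du)_j$. Adding $\langle z,Dv\rangle$ proves (3.8).

For a minimizer $\hat u$ of (1.1), take $v=\hat u-u$. The left side of (3.8) vanishes, and $J(v)\le J(\hat u)+J(u)$ gives the last assertion. □

## 4. Results for Random Measurements

Let $G$ be a cubic grid of dimension $d\ge2$, and let $A$ have independent $N(0,1/m)$ entries. Constants in this section depend only on $d$. Write $\bar v$ for $v$ minus its mean, and let $g$ be a standard Gaussian vector in $\mathbb R^n$.

The phase transition of (1.1) is located at the statistical dimension [1],

$$m_*(x)=\mathbb E\operatorname{dist}^2\big(g,\operatorname{cone}\partial J(x)\big).$$

We use three known facts.

(i) The edge isoperimetric inequality [2] gives $|\partial C|\ge|C|^{1-1/d}$ for $|C|\le n/2$. By the coarea formula, $\|\bar v\|\le J(v)$.

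(ii) The columns of $D^\dagger$ have norm $O(\sqrt{\log n})$ [13, Propositions 4 and 6].

(iii) Let $w(\Omega)=\mathbb E\sup_{v\in\Omega}\langle g,v\rangle$. For a subset $\Omega$ of the unit sphere,
$$\sqrt m\,\inf_{\Omega}\|Av\|\ge\sqrt{m-1}-w(\Omega)-\tau.$$
For a symmetric subset $\Omega$ of the unit ball,
$$\sqrt m\,\sup_\Omega\|Av\|\le\sqrt m+w(\Omega)+\tau.$$
Each bound holds with probability at least $1-e^{-\tau^2/2}$. These are the Gordon and Chevet inequalities combined with Gaussian concentration; see [10].

**Conclusion 4.1.** *Let $m\ge\log^2n$ and $f=Ax$. Rescale $A$ and $f$ by a suitable constant, and choose the parameters in Theorem 3.2 from the stability constants given in the proof.*

*(a) Fix an image $x$ with $1\le|S|\le s$, and put $\varrho=\|\bar x\|/J(x)\le1$. Let $0<\varepsilon\le1$ and $m\ge(1+\varepsilon)^2m_*(x)$. With probability at least $1-2e^{-\varepsilon^2m/128}$, Algorithm 2 returns $x$ after*

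$$O\big(\varepsilon^{-4}\varrho^2s^2\log^2(2s)\big)$$

*steps. If $\varrho$ is unknown, it may be replaced by 1.*

*(b) If $m\ge Cs\log^2n$ for a sufficiently large $C$, then with probability at least $1-2e^{-cm}$, Algorithm 2 recovers every image with at most $s$ jump edges in $O(s\log^2(2s))$ steps.*

*Proof.* Let $\Omega_0=\{\bar v:J(v)\le1\}$. It lies in the unit ball by (i). Since $\bar v=D^\dagger Dv$, fact (ii) gives $w(\Omega_0)=O(\log n)$. By (iii), $\sup_{\Omega_0}\|Av\|=O(1)$ with probability at least $1-e^{-m/2}$. A constant rescaling therefore ensures (2.2).

It remains to verify stability. We use $\|v\|_G\le\sqrt{2d}\|v\|$ and

$$J(x+v)-J(x)\ge J'(x;v)\ge-\|(Dv)_S\|_1\ge-\sqrt{4ds}\,\|v\|. \tag{4.1}$$

(a) The probability bound is trivial if $m<8/\varepsilon$, so assume otherwise. Put $\beta=\varepsilon/(4\varrho)$, and let $\Omega$ consist of the unit vectors with $J'(x;v)\le\beta$.

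Write the projection of $g$ onto $\operatorname{cone}\partial J(x)$ as $\kappa y$, with $\kappa\ge0$ and $y\in\partial J(x)$. Since $\langle y,\bar x\rangle=J(x)$,

$$\kappa J(x)\le\|g-\kappa y\|\,\|\bar x\|+\langle g,\bar x\rangle.$$

Taking expectations gives $\mathbb E\kappa\le\varrho\sqrt{m_*(x)}$. For $v\in\Omega$ we have $\langle g,v\rangle\le\|g-\kappa y\|+\kappa\beta$. Hence

$$w(\Omega)\le(1+\varepsilon/4)\sqrt{m_*(x)}\le(1-3\varepsilon/8)\sqrt m.$$

Fact (iii) with $\tau=\varepsilon\sqrt m/8$ gives $\|Av\|\ge\varepsilon/8$ on $\Omega$.

Also, $J(x)\le\sqrt{4ds}\|\bar x\|$, so $\beta\le\sqrt{2ds}$. With $R=16\sqrt{4ds}/\varepsilon$, equation (4.1) now gives

$$J'(x;v)+R\|Av\|\ge\beta\|v\|\qquad\text{for all }v.$$

Thus $x$ is stable with $\gamma=\beta/\sqrt{2ds}$, and Theorem 3.2 applies. Replacing $\varrho$ by 1 only decreases $\gamma$.

(b) Let $\Omega$ consist of the unit vectors with $J(v)\le4\sqrt{2ds}$. Then

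$$w(\Omega)\le1+4\sqrt{2ds}\,w(\Omega_0)=O(\sqrt s\log n).$$

By (iii), $\|Av\|\ge1/2$ on $\Omega$ with probability at least $1-e^{-cm}$. For unit vectors outside $\Omega$,

$$J'(x;v)\ge J(v)-2\sqrt{4ds}\ge\sqrt{2ds}.$$

Together with (4.1), this shows that every image with at most $s$ jump edges is $(s,5\sqrt{2ds},1)$-stable. □

In the regime of part (b), recovery by other iterative methods is known, with fewer measurements in [22]. Part (a) uses the threshold of the convex method for the individual image. Its step count is nearly linear when $\varrho=O(s^{-1/2})$, for example for isolated pixels of equal contrast.

## 5. Conclusions

The greedy inverse scale space idea extends to anisotropic total variation. For a normalized sensing matrix, stability of the convex problem at an image is enough for exact recovery by minimum cuts and unconstrained least squares. The number of steps is bounded in terms of the jump count and the stability constants alone.

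The method needs bounds on these quantities as input. Our constants are conservative, and we report no numerical experiments. We have not determined whether the factor $\log^2(2s)$ is necessary, or whether a nearly linear count holds for every image close to the Gaussian phase transition. The proof uses the coarea formula, so it does not cover the usual isotropic discretization or higher order regularizers.
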